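# A randomized multiplicative UCB strategy with sharp finite-time regret for Gamma rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which each arm pays Gamma rewards with its own unknown form factor and scale. We give an anytime strategy with multiplicative indexes that needs no bound on these parameters. Its regret is determined at every horizon, with the exact leading constant and a remainder of log-log order. The estimate is uniform in the number of arms, the means and the form factors. A lower bound of the same precision holds for every strategy with a comparable guarantee. The strategy is also minimax optimal for every vector of form factors.

**Keywords:** Stochastic bandits, Gamma rewards, unknown form factor, finite-time optimality

## 1. Introduction

The Gamma law with form factor $a>0$ and mean $\mu>0$ has density

$$p_{a,\mu}(x)=\frac1x\,e^{h(a)-a\,d(x/\mu)},\qquad h(a)=a\ln a-a-\ln\Gamma(a),\qquad d(\rho)=\rho-1-\ln\rho. \tag{1}$$

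Geist (2015), extending Jouini and Moy (2012), studied bandits with such rewards when a lower bound $a_0>0$ on the form factors is known. Let $\rho_i$ be the mean of arm $i$ divided by the best mean $\mu_*$. His theorem states that, for $\alpha>2$, the regret of Γ-UCB$(\alpha,a_0)$ satisfies

$$R_n\le\mu_*\sum_{i:\rho_i<1}\left(\frac{\alpha(1-\rho_i)}{a_0\,g(\rho_i)}\ln n+\frac{\alpha(1-\rho_i)}{\alpha-2}\right), \tag{2}$$

where $\sqrt{2g(\rho)}$ is the positive root $w$ of $\rho w^2/2+(1+\rho)w=1-\rho$.

Burnetas and Katehakis (1996) give a lower bound on the coefficient of $\ln n$. It is attained for a known form factor (Cappé et al., 2013) and for Gaussian rewards of unknown variance (Cowan et al., 2018). Ramdas (2026) characterizes the models in which it can be attained. This notion of optimality concerns a fixed problem as $n\to\infty$. Strategies that are also optimal or nearly optimal in the worst case exist for one-parameter families (Ménard and Garivier, 2017; Qin et al., 2025). The closest result to ours is that of Lattimore (2018), who gives finite-time upper and lower bounds for unit-variance Gaussian rewards that nearly match up to constant factors.

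We obtain finite-time bounds whose leading terms match exactly, uniformly over the whole two-parameter Gamma family, with or without $a_0$. The contribution is this uniform, non-asymptotic estimate. Asymptotic and minimax optimality are consequences of it.

The strategy combines two existing ideas. One is the likelihood-ratio index of Burnetas and Katehakis (1996), with a degrees-of-freedom correction as in Cowan et al. (2018). The other is a random confidence level shared by all arms, as in RandUCB (Vaswani et al., 2020). Berk et al. (2020) used a Gamma-distributed level in Bayesian optimization.

## 2. Γ-RandUCB($a_0$)

There are $K\ge2$ arms. Arm $i$ yields i.i.d. rewards $X_{i,1},X_{i,2},\dots$ with density $p_{a_i,\mu_i}$, independently of the other arms. The player knows a number $a_0\ge0$ such that $a_i\ge a_0$ for all $i$. **The value $a_0=0$, meaning no prior knowledge, is allowed.**

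Let $I_t$ be the arm played in round $t$, and $T_i(t)$ the number of plays of arm $i$ up to round $t$. Fix an arm $i_*$ of largest mean $\mu_*$, and set $\rho_i=\mu_i/\mu_*$ and $\delta_i=1-\rho_i$. We assume that some arm is suboptimal and write $\delta_{\min}$ for the smallest positive $\delta_i$. The regret is $R_n=\mu_*\sum_i\delta_i\,\mathbb E[T_i(n)]$.

Let $s=h'$. Binet's formula reads $s(a)=\int_0^\infty e^{-at}\chi(t)\,dt$, where $\chi(t)=(1-e^{-t})^{-1}-t^{-1}$ increases from $1/2$ to $1$. Hence

$$a\,s(a)\text{ is decreasing},\qquad \tfrac12<a\,s(a)<1,\qquad 0<-s'(a)\le a^{-2}. \tag{3}$$

Let $A$ be the inverse function of $s$, let $A_0=\max(a_0,A)$, and define

$$J(u,D)=\int_u^{u+D}A_0(v)\,dv .$$

By (3), $A_0$ is nonincreasing, while $vA_0(v)$ is nondecreasing and at least $1/2$. Thus $J(u,\cdot)$ is increasing, concave and unbounded, and for $a\ge a_0$,

$$\max\left(a_0D,\ \tfrac12\ln(1+aD)\right)\le J(s(a),D)\le aD. \tag{4}$$

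By (1), if $X\sim p_{a,1}$ then $d(X)$ has mean $s(a)$ and variance $-s'(a)$. It follows that

$$\mathrm{KL}(p_{a,\mu},p_{c,m})=h(a)-as(a)-h(c)+c\big(s(a)+d(\mu/m)\big).$$

The maximum of $h(c)-cu$ over $c\ge a_0$ is reached at $c=A_0(u)$ and has derivative $-A_0(u)$ in $u$. Therefore

$$\min_{c\ge a_0}\mathrm{KL}(p_{a,\mu},p_{c,m})=J\big(s(a),d(\mu/m)\big),\quad\text{reached at }c=A_0\big(s(a)+d(\mu/m)\big). \tag{5}$$

So $\kappa_i=J(s(a_i),d(\rho_i))$ is the Burnetas–Katehakis information of arm $i$.

For $k\ge2$, let $\hat\mu_{i,k}$ be the mean of the first $k$ rewards of arm $i$. Let $\hat s_{i,k}=\ln\hat\mu_{i,k}-\frac1k\sum_{j\le k}\ln X_{i,j}$, which is scale-free and almost surely positive. For $L\ge0$, let $\hat\rho_{i,k}(L)$ be the solution $\rho\in(0,1]$ of $(k-1)J(\hat s_{i,k},d(\rho))=L$.

**The strategy.** Γ-RandUCB$(a_0)$ first plays each arm twice. In each round $t>2K$, it draws one independent variable $L_t$ with density $u^{10}e^{-u}/10!$ on $(0,\infty)$ and plays

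$$I_t\in\operatorname*{argmax}_{1\le i\le K}\ \frac{\hat\mu_{i,T_i(t-1)}}{\hat\rho_{i,T_i(t-1)}(L_t)} .$$

Ties are broken by a fixed rule. For the analysis, set $G_{i,k}(m)=J(\hat s_{i,k},d(\hat\mu_{i,k}/m))$ if $m>\hat\mu_{i,k}$, and $G_{i,k}(m)=0$ otherwise. Then

$$\hat\mu_{i,k}/\hat\rho_{i,k}(L)\ge m\iff(k-1)\,G_{i,k}(m)\le L. \tag{6}$$

## 3. Regret

Throughout, $C$ is a universal constant whose value may change from line to line. It does not depend on $K$, $n$, $a_0$ or the arms.

**Theorem 1 (Regret bound for Γ-RandUCB$(a_0)$)** *For $x>0$, let $\bar\delta_j=\max(\delta_j,\delta_{\min},x)$ and*

$$\Lambda(x)=\sum_{i:\delta_i>x}\frac{\delta_i}{\kappa_i}\ln\frac{\delta_i}{x},\qquad H(x)=\sum_{j=1}^K\left(1+\frac1{a_j\bar\delta_j}\right).$$

*For every $a_0\ge0$, every problem, every $n\ge1$ and every $x>0$,*

$$\frac{R_n}{\mu_*}\le\Lambda(x)+2nx+C\,H(x)\ln\left(2+\frac{\Lambda(x)}{H(x)}\right). \tag{7}$$

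*In particular, let $x_n$ be the unique solution of $nx=H(x)$, and set $H_n=H(x_n)$ and $\Lambda_n=\Lambda(x_n)$. Then, with $\ln_+=\max(\ln,0)$,*

$$\frac{R_n}{\mu_*}\le\underbrace{\sum_{i:\rho_i<1}\frac{\delta_i}{\kappa_i}\ln_+\frac{n\delta_i}{H_n}}_{\Lambda_n}+\ C\,H_n\ln\left(2+\frac{\Lambda_n}{H_n}\right). \tag{8}$$

On a fixed problem, $H_n$ is constant for large $n$, so the remainder is $O(\ln\ln n)$. Theorem 7 gives the matching lower bound.

We use the following elementary inequalities:

$$d(\rho)\ge(\sqrt\rho-1)^2;\qquad \tfrac12(1-\rho)^2\le d(\rho)\le d(1/\rho)\ \text{ if }\rho\le1;\qquad d(\rho)\le(\rho-1)^2\ \text{ if }\rho\ge\tfrac12. \tag{9}$$

The first one implies $|\rho-1|\le2\sqrt{d(\rho)}+d(\rho)$. Also, $d(e^{-z})/z^2=\int_0^1(1-u)e^{-uz}du$ is decreasing in $z$. Hence the increasing function $z\mapsto\sqrt{d(e^{-z})}$ is subadditive on $[0,\infty)$, and for $\rho\le1$,

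$$d(\rho^\theta)\ge\theta^2d(\rho)\ \text{ if }0\le\theta\le1,\qquad d(\rho^\theta)\le\theta^2d(\rho)\ \text{ if }\theta\ge1. \tag{10}$$

Lemmas 2 to 4 concern a single arm with form factor $a\ge a_0$, so we drop the arm index. By scale invariance we take its mean to be $1$. Write $s_a=s(a)$ and

$$F(v)=\sup_{c>0}\big(h(c)-h(a)-(c-a)v\big)=\int_{s_a}^v(a-A(u))\,du,$$

$$Y_k=F(\hat s_k)+a\,d(\hat\mu_k),\qquad Z_k=(k-1)Y_k .$$

Since $\frac1k\sum_{j\le k}d(X_j/m)=\hat s_k+d(\hat\mu_k/m)$, formula (1) gives

$$Y_k=\sup_{c,m>0}\ \frac1k\sum_{j\le k}\ln\frac{p_{c,m}(X_j)}{p_{a,1}(X_j)}. \tag{11}$$

**Lemma 2 (Deviations, uniformly in the form factor)** *For $k\ge2$, $u\ge0$, $\varepsilon>0$ and integers $r\ge0$, $l\ge1$,*

$$P(Z_k\ge u)\le32e^{-u/2},\qquad \sum_{k\ge2}P(Y_k\ge\varepsilon)\le\frac{64}\varepsilon,\qquad P\Big(\max_{2^r<k\le2^{r+1}}Z_k\ge l\Big)\le60\,l^3e^{-l}.$$

**Proof** The statistic $\hat s_k$ depends only on the proportions $X_j/(X_1+\dots+X_k)$. For Gamma variables these are independent of $\hat\mu_k$, which has density $p_{ka,1}$. By (1), for every $c>0$,

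$$\mathbb E\,e^{-(c-a)k(\hat s_k+d(\hat\mu_k))}=e^{k(h(a)-h(c))},\qquad \mathbb E\,e^{-(c-a)k\,d(\hat\mu_k)}=e^{h(ka)-h(kc)}.$$

The quotient of these expressions is $\mathbb E\,e^{-(c-a)k\hat s_k}$. Take $c=A(v)$. Chernoff's method then bounds $P(\hat s_k\ge v)$ for $v>s_a$, and $P(\hat s_k\le v)$ for $v<s_a$, by

$$\exp\big(-kF(v)+h(kc)-h(ka)\big).$$

If $v>s_a$, then $c<a$ and $h(kc)\le h(ka)$. If $v<s_a$, then $c>a$ and (3) gives

$$h(kc)-h(ka)=\int_a^cks(ku)\,du\le h(c)-h(a)=F(v)+(c-a)v\le F(v)+1 .$$

As $F$ is monotone on each side of $s_a$, we get $P((k-1)F(\hat s_k)\ge u)\le(1+e)e^{-u}$. The usual Chernoff bound gives $P(ka\,d(\hat\mu_k)\ge u)\le2e^{-u}$. Integrating these tails and using independence,

$$\mathbb E\,e^{\theta Z_k}\le8(1-\theta)^{-2}\qquad(0\le\theta<1). \tag{12}$$

The choice $\theta=1/2$ gives the first claim, and summing over $k$ gives the second.

For the third, we use a reverse martingale argument as in Manole and Ramdas (2023). By (11), $Y_k$ is a convex function of the sample mean of $(X_j,\ln X_j)$, so it is a reverse submartingale. Cut the range $[2^r,2^{r+1})$ of $k-1$ into $l$ equal intervals. Consider one that contains an integer, and let $q$ be its smallest integer. On this interval, $Z_k\ge l$ implies $qY_k\ge l/(1+1/l)\ge l-1$. Apply Doob's inequality to $(e^{\theta qY_k})_{k\ge q+1}$ with $\theta=1-1/l$. By (12), the probability that this happens somewhere in the interval is at most $8l^2e^{-(l-1)^2/l}\le60\,l^2e^{-l}$. A union bound concludes. ■

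The next lemma compares $G_k(m)$ with a sample mean. It holds for every sample, however atypical.

**Lemma 3 (Linearization)** *Let $m>1$, $D=d(1/m)$ and $\kappa=J(s_a,D)$. For all $k\ge2$,*

$$\sqrt{G_k(m)}\le\sqrt{Y_k}+\sqrt{aD}. \tag{13}$$

*Moreover, there are i.i.d. centered variables $\zeta_j=\zeta(X_j)$ with $\mathbb E\zeta_j^2\le8\kappa$ whose sample means $\bar\zeta_k$ satisfy*

$$|\bar\zeta_k|\le\kappa/2+9Y_k,\qquad G_k(m)\ge\kappa+\bar\zeta_k-45Y_k\ge\kappa/2-54Y_k. \tag{14}$$

**Proof** We drop the index $k$ and write $F=F(\hat s)$. If $\hat\mu\ge m$, (13) is trivial. If $\hat\mu<m$, subadditivity and (9) give

$$\big|\sqrt{d(\hat\mu/m)}-\sqrt D\big|\le\sqrt{d(\hat\mu)}. \tag{15}$$

Since $A_0\le a+(A-a)_+$, we have $G(m)\le F+a\,d(\hat\mu/m)$. Together with (15) and the triangle inequality in $\mathbb R^2$, this proves (13).

Set $\sigma=s_a+D$, $c=A_0(\sigma)\le a$ and $y=1-1/m$. Using $d(X/m)=d(X)+y(1-X)+D$, define

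$$\zeta(X)=c\big(d(X/m)-\sigma\big)-a\big(d(X)-s_a\big)=-(a-c)\big(d(X)-s_a\big)+cy(1-X).$$

This variable is centered. We have $c\sigma\ge as_a$, so $1-c/a\le D/\sigma\le1$. We also have $\kappa\ge cD\ge D/(2\sigma)$ and $y^2\le2D$. Therefore

$$1-c/a\le\sqrt{2\kappa},\qquad cy\le\sqrt{2a\kappa}. \tag{16}$$

The variances of $d(X)$ and $X$ are at most $a^{-2}$ and $a^{-1}$, so $\mathbb E\zeta^2\le8\kappa$.

By (3), $1/A$ has derivative at least $1$. Thus $A(u)$ lies below $a/(1+a(u-s_a))$ for $u>s_a$, and above it for $u<s_a$. With $v=a(\hat s-s_a)>-1$, integration gives $F\ge d(1+v)$. Now

$$\bar\zeta=-(1-c/a)\big(v+a\,d(\hat\mu)\big)+cy(1-\hat\mu).$$

Use $|v|\le2\sqrt F+F$, $|1-\hat\mu|\le2\sqrt{d(\hat\mu)}+d(\hat\mu)$ and (16). This gives

$$|\bar\zeta|\le2\sqrt{2\kappa}\big(\sqrt F+\sqrt{a\,d(\hat\mu)}\big)+Y\le4\sqrt{\kappa Y}+Y\le\kappa/2+9Y.$$

It remains to show $G(m)\ge\kappa+\bar\zeta-45Y$. If $Y>\kappa/24$, the right side is at most $3\kappa/2-36Y<0$, and we are done.

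Suppose $Y\le\kappa/24$. Then $\hat\mu<m$, since otherwise $Y\ge a\,d(m)\ge aD\ge\kappa$. Let $\hat\sigma=\hat s+d(\hat\mu/m)$, so that $\bar\zeta=c(\hat\sigma-\sigma)-v-a\,d(\hat\mu)$. The monotonicity of $A_0(u)$ and of $uA_0(u)$ gives

$$G(m)=\kappa+\int_{\hat s}^{s_a}A_0+\int_\sigma^{\hat\sigma}A_0\ \ge\ \kappa-v+c\sigma\ln\frac{\hat\sigma}\sigma\ \ge\ \kappa+\bar\zeta-a\sigma\,d(\hat\sigma/\sigma).$$

We bound the last term. Because $as_a\in[\frac12,1]$, we have $\sqrt{1+v}+1\le(1+\sqrt2)(\sqrt{a\hat s}+\sqrt{as_a})$. Dividing $|v|$ by each side yields

$$a\big(\sqrt{\hat s}-\sqrt{s_a}\big)^2\le6\big(\sqrt{1+v}-1\big)^2\le6F.$$

Set $\beta=\sqrt{\hat\sigma/\sigma}$. By (15) and the triangle inequality in $\mathbb R^2$, $a\sigma(\beta-1)^2\le6F+a\,d(\hat\mu)\le6Y$. As $a\sigma\ge\kappa\ge24Y$, it follows that $\beta\ge1/2$. Hence $d(\beta^2)=(\beta-1)^2+2d(\beta)\le3(\beta-1)^2$, and $a\sigma\,d(\hat\sigma/\sigma)\le18Y$. ■

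**Lemma 4 (Number of large indexes)** *Let $m$ and $\kappa$ be as in Lemma 3. For $L\ge1$, let $N(m,L)$ be the number of $k\ge2$ with $(k-1)G_k(m)\le L$. Then*

$$\mathbb EN(m,L)\le CL^2\min(\kappa^{-1},\kappa^{-2})\qquad\text{and}\qquad\mathbb EN(m,L)\le\frac{L+C\ln(2L)}\kappa+3 .$$

**Proof** By (14), a counted $k$ satisfies $(k-1)\kappa\le2L+108Z_k$. By Lemma 2 and Markov's inequality, this has probability at most $\min\{1,CL^2/((k-1)\kappa)^2\}$. Summing over $k$ gives the first bound.

For the second, split the counted $k$ into three classes.

- If $k-1>4L/\kappa$, then $Y_k\ge\kappa/216$ by (14). By Lemma 2, this class has expected size at most $C/\kappa$.
- The class where $k-1\le4L/\kappa$ and $Z_k>2\ln L$ has expected size at most $(4L/\kappa)(32/L)$.
- For the remaining $k$, consider the random walk $W_k=\sum_{j\le k}(\kappa+\zeta_j)$. By (14), $(k-1)G_k(m)\ge W_k-\frac32\kappa-54Z_k$. Hence $W_k\le u$, where $u=L+108\ln L+\frac32\kappa$.

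Let $\tau$ be the first $k$ with $W_k>u$. Theorem 1 of Lorden (1970) states that, for i.i.d. increments with positive mean and finite variance, $\mathbb E[W_\tau-u]\le\mathbb E[(W_1)_+^2]/\mathbb E[W_1]$. With Wald's identity, this gives $\kappa\,\mathbb E\tau\le u+\kappa+8$.

By the strong Markov property, the expected number of $k>\tau$ with $W_k\le u$ is at most

$$\sum_{k\ge1}P(W_k<0)\le1+\sum_{k\ge2}P(Y_k\ge\kappa/18)\le1+C/\kappa .$$

The third class therefore has expected size at most $\mathbb E\tau+C/\kappa$, which proves the second bound. ■

We return to the bandit and normalize $\mu_*=1$. We write $N_j(m,L)$ for the count of Lemma 4 for arm $j$. For $m>\mu_j$, that lemma applies with $\kappa=J(s(a_j),d(\mu_j/m))$.

The next lemma controls the underestimation of the best arm. It uses a waiting-time argument of the kind developed for Thompson sampling by Agrawal and Goyal (2012).

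**Lemma 5 (Underestimation)** *Let $\bar x=\max(x,\delta_{\min})$, $\omega(v)=\min(1,v,v^3/\bar x^2)$ and $\xi_t=(1-\hat\mu_{i_*,T_{i_*}(t-1)})_+$. Then*

$$\mathbb E\sum_{t>2K}\omega(\xi_t)\le C\,H(x).$$

**Proof** The function $\omega$ is nondecreasing, and $\omega(\theta v)\le\theta^3\omega(v)$ for $\theta\ge1$. For $r\ge0$, define

$$\mathcal T_r=\{t>2K:2^r<T_{i_*}(t-1)\le2^{r+1}\},\qquad u_r=(2^{r+1}a_{i_*})^{-1/2}.$$

Let $\lambda_r=1+\lfloor\max_{2^r<k\le2^{r+1}}Z_k\rfloor$, computed from the rewards of arm $i_*$. By Lemma 2, $P(\lambda_r=l)\le Cl^3e^{-l}$.

Condition on the reward sequences of all arms, and suppose $\lambda_r=l$. For $t\in\mathcal T_r$, (9) gives $\xi_t\le2u_r\sqrt l$, so $\omega(\xi_t)\le8l^{3/2}\omega(u_r)$.

Define $m>1$ by $d(1/m)=u_r^2/l$. By (13), for $2^r<k\le2^{r+1}$,

$$(k-1)G_{i_*,k}(m)\le(\sqrt l+1/\sqrt l)^2\le l+3.$$

Consider a round $t\in\mathcal T_r$ with $L_t\in[l+3,l+4]$. By (6), the index of $i_*$ is at least $m$, and hence so is the index of the arm played. Each pair (arm, sample size) is played at most once. So the number of such rounds is at most $2^r+\sum_{j\ne i_*}N_j(m,l+4)$.

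Given the rewards, $L_t$ is independent of the event $\{t\in\mathcal T_r\}$, and it falls in $[l+3,l+4]$ with probability at least $l^{10}e^{-l}/C$. Therefore

$$\mathbb E\big[\,|\mathcal T_r|\ \big|\ \text{rewards}\big]\le Ce^ll^{-10}\Big(2^r+\sum_{j\ne i_*}N_j(m,l+4)\Big).$$

Put $v_{j,r}=\max(u_r,\delta_j/2)$ and $\kappa_{j,r}=J(s(a_j),v_{j,r}^2)$. We have $d(\mu_j/m)\ge v_{j,r}^2/l$, so $J(s(a_j),d(\mu_j/m))\ge\kappa_{j,r}/l$ by concavity. Lemma 4 then gives

$$\mathbb EN_j(m,l+4)\le Cl^4\min(\kappa_{j,r}^{-1},\kappa_{j,r}^{-2}).$$

For fixed $l$ and $j\ne i_*$, this count is independent of $\lambda_r$. Since $\sum_ll^{3+3/2-10+4}<\infty$, we obtain

$$\mathbb E\sum_{t>2K}\omega(\xi_t)\le C\sum_{r\ge0}\omega(u_r)\Big(2^r+\sum_{j\ne i_*}\min(\kappa_{j,r}^{-1},\kappa_{j,r}^{-2})\Big). \tag{17}$$

The sequence $(u_r)$ is geometric with ratio $2^{-1/2}$. So, for every arm $j$,

$$\sum_r\frac{\omega(u_r)}{v_{j,r}^2}\le\sum_r\min\left(\frac1{u_r},\frac{4u_r}{\bar\delta_j^2}\right)\le\frac C{\bar\delta_j}. \tag{18}$$

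As $2^r=1/(2a_{i_*}v_{i_*,r}^2)$, the first term of (17) contributes at most $C/(a_{i_*}\bar\delta_{i_*})$. For $j\ne i_*$, we use $\kappa_{j,r}\ge\frac12\ln(1+a_jv_{j,r}^2)$ and distinguish three ranges of $r$.

- If $a_jv_{j,r}^2\le1$, then $\kappa_{j,r}\ge a_jv_{j,r}^2/4$. By (18), these terms total at most $C/(a_j\bar\delta_j)$.
- If $a_jv_{j,r}^2>1$ and $u_r\le1$, the term is at most $Cu_r$. These terms total at most $C$.
- If $a_jv_{j,r}^2>1$ and $u_r>1$, then $v_{j,r}=u_r$ and the term is at most $4/\ln^2(1+a_ju_r^2)$. The numbers $a_ju_r^2$ exceed $1$ and differ by factors of $2$, so these terms also total at most $C$.

Summing over the arms gives $CH(x)$. ■

**Proof [Theorem 1]** For $\delta_i>x$, write $\ell_i=\ln(\delta_i/x)$ and $w_i=\delta_i/\kappa_i$. By (4), (9) and $1/\ln(1+u)\le1+1/u$,

$$w_i\le4\Big(1+\frac1{a_i\delta_i}\Big),\qquad\text{so}\qquad\sum_{i:\delta_i>x}w_i\le4H(x). \tag{19}$$

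Applying $\ln(2+\ell)\le\ln\theta+(2+\ell)/\theta$ with $\theta=2+\Lambda(x)/H(x)$, we deduce

$$\sum_{i:\delta_i>x}w_i\ln(2+\ell_i)\le C\,H(x)\ln\left(2+\frac{\Lambda(x)}{H(x)}\right). \tag{20}$$

The first $2K$ rounds cost at most $2\sum_j\delta_j\le2H(x)$. Let $f(u)=1+e^u/(1+u)^{12}$ and $\eta_t=1/(2L_t+4)$. A later round in which a suboptimal arm $i$ is played falls into one of three cases.

*Case 1: $\delta_i\le xf(L_t)$.* Since $\mathbb Ef(L_t)\le2$, these rounds cost at most $2nx$ in expectation, all arms together.

*Case 2: $\delta_i>xf(L_t)$ and $\xi_t>\eta_t\delta_i$.* Here $\bar x\le\delta_i\le1$, so $\delta_i=\omega(\delta_i)\le\eta_t^{-3}\omega(\xi_t)$. The variables $\eta_t$ and $\xi_t$ are independent, and $\mathbb E\eta_t^{-3}\le C$. By Lemma 5, these rounds cost at most $CH(x)$.

*Case 3: $\delta_i>xf(L_t)$ and $\xi_t\le\eta_t\delta_i$.* Then $\delta_i>x$ and $L_t-12\ln(1+L_t)<\ell_i$. This implies

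$$L_t+2\le\bar L_i:=\ell_i+C\ln(2+\ell_i).$$

Let $k=T_i(t-1)$. The index of $i_*$ is at least $1-\xi_t\ge1-\eta_t\delta_i\ge\rho_i^{\eta_t}$. As arm $i$ is played, (6) gives $(k-1)G_{i,k}(\rho_i^{\eta_t})\le L_t$.

Suppose first that $\hat\mu_{i,k}\le\sqrt{\rho_i}$. Then $\hat\mu_{i,k}/\rho_i^{\eta_t}\le\hat\mu_{i,k}^{1-2\eta_t}$. By (10) and the concavity of $J$ in its second argument, $G_{i,k}(\rho_i^{\eta_t})\ge(1-2\eta_t)^2G_{i,k}(1)$. Hence

$$(k-1)G_{i,k}(1)\le L_t\frac{(L_t+2)^2}{(L_t+1)^2}\le L_t+2\le\bar L_i,$$

so $k$ is counted in $N_i(1,\bar L_i)$.

Suppose instead that $\hat\mu_{i,k}>\sqrt{\rho_i}$. By (9), (10) and (4), the statistic $Y_k$ of arm $i$ satisfies $Y_k\ge a_id(\rho_i^{-1/2})\ge a_id(\rho_i)/4\ge\kappa_i/4$.

By Lemmas 2 and 4, the expected number of Case 3 plays of arm $i$ is thus at most

$$\mathbb EN_i(1,\bar L_i)+\frac{256}{\kappa_i}\le\frac{\ell_i+C\ln(2+\ell_i)}{\kappa_i}+3 .$$

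Multiplying by $\delta_i$, summing, and using (20) proves (7). The function $H$ is positive, continuous and nonincreasing, so $x_n$ is well defined. Taking $x=x_n$ gives (8). ■

**Remark 6 (When $a_0>0$)** Inequality (7) also holds with $H(x)$ replaced by $\sum_j(\delta_j+1/(a_0\bar\delta_j))$. Indeed, (4) gives $w_i\le2/(a_0\delta_i)$ in (19) and $\kappa_{j,r}\ge a_0v_{j,r}^2$ in (17), after which (18) applies directly. If the optimal arm is unique and $n\ge2$, the choice $x=\max_j\delta_j/n$ then yields

$$R_n\le C\mu_*\sum_{i\ne i_*}\Big(\frac{\ln n}{a_0\delta_i}+\delta_i\Big).$$

As $g(\rho_i)\le\delta_i^2/2$, this is at most a universal multiple of (2), even at short horizons.

## 4. Discussion

A lower bound on each problem requires some restriction, since always playing arm 1 has zero regret when that arm is optimal. In the spirit of Lattimore (2018), we consider all strategies whose guarantee is within a factor $M$ of ours.

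**Theorem 7 (Matching lower bound)** *Fix $K$, $n$, $a_0\ge0$ and $M\ge1$. Suppose that a strategy, which may know $n$, satisfies $R_n\le M\mu_*(\Lambda_n+H_n)$ on every problem. Then, on every problem,*

$$\frac{R_n}{\mu_*}\ge\Lambda_n-C\,H_n\ln\left(M\Big(2+\frac{\Lambda_n}{H_n}\Big)\right).$$

*By (8), Γ-RandUCB$(a_0)$ meets the hypothesis with a universal $M$. Its regret therefore satisfies, on every problem and at every horizon,*

$$\left|\frac{R_n}{\mu_*}-\Lambda_n\right|\le C\,H_n\ln\left(2+\frac{\Lambda_n}{H_n}\right).$$

**Proof** We use a standard change of measure. Let two problems differ only in the law of arm $i$, which is $\nu_i$ in the first and $\nu_i'$ in the second. Primes refer to the second problem. Suppose $\delta_i\ge\varepsilon$ and $\delta_j'\ge\varepsilon$ for all $j\ne i$. The Bretagnolle–Huber inequality for the event $\{T_i(n)>n/2\}$ and the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) give

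$$\frac{R_n}{\mu_*}+\frac{R_n'}{\mu_*'}\ge\frac{n\varepsilon}4\exp\big(-\mathbb E[T_i(n)]\,\mathrm{KL}(\nu_i,\nu_i')\big). \tag{21}$$

We also note that, for every problem and every $x>0$,

$$\Lambda_n+H_n\le\Lambda(x)+H(x)+5nx. \tag{22}$$

For $x\le x_n$, this follows from monotonicity. For $x>x_n$, we have $H_n\le nx$, and (19) gives $\Lambda_n\le\Lambda(x)+4H_n\ln(x/x_n)\le\Lambda(x)+4nx$.

Now fix a problem, take $x=x_n$, and consider an arm with $\delta_i>x$. Set $\eta=1/(1+\ell_i)$ and $d_i=d(\rho_i)$. Let $\nu_i'$ have mean $\mu_*\rho_i^{-\eta}$ and form factor $a_i'=A_0(s(a_i)+d(\rho_i^{1+\eta}))$. By (3), (5), (10) and concavity,

$$\mathrm{KL}(\nu_i,\nu_i')\le(1+\eta)^2\kappa_i,\qquad 1/a_i'\le2/a_i+8d_i .$$

For $j\ne i$, the new gap $\delta_j'=1-\rho_j\rho_i^\eta$ satisfies

$$\eta\bar\delta_j\le\max(\delta_j,\eta\delta_i)\le\delta_j'\le\delta_j+\delta_i .$$

In particular $\delta_{\min}'\ge\eta\delta_i$. By (9), $d_i/\delta_i\le1+2d_i$. It follows that $H'(x)\le C\eta^{-1}(1+d_i)H_n$.

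Next we bound $\Lambda'(x)$. If $\delta_j\le\delta_i$, then $\ln(\delta_j'/x)\le1/\eta$, so by (19) these arms contribute at most $4H_n/\eta^2$ in total. If $\delta_j>\delta_i$, then $\delta_j'\le2\delta_j$ and $\kappa_j'\ge\kappa_j$, so arm $j$ contributes at most $2w_j(\ell_j+1)$. Applying (22) to the second problem, with $nx=H_n$, we get

$$\Lambda_n'+H_n'\le C\eta^{-2}(1+d_i)(\Lambda_n+H_n).$$

Insert the hypothesis for both problems into (21), with $\varepsilon=\eta\delta_i$ and $n\delta_i=e^{\ell_i}H_n$. Since $\ell_i/(1+\eta)^2\ge\ell_i-2$, we obtain

$$\kappa_i\,\mathbb E[T_i(n)]\ge\ell_i-3\ln(1+\ell_i)-\ln(1+d_i)-\ln\big(CM(1+\Lambda_n/H_n)\big).$$

Multiply by $w_i$ and sum over $i$. The first term gives $\Lambda_n$. The second and fourth are controlled by (20) and (19). For the third, (4) gives $\kappa_i\ge\frac12\min(1,a_i)\ln(1+d_i)$, so $\sum_iw_i\ln(1+d_i)\le2H_n$. ■

The next result identifies the worst-case rate, and its lower bound holds for all strategies.

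**Proposition 8 (Minimax optimality for all form factors)** *Let $V=\sum_j1/a_j$. Then Γ-RandUCB$(a_0)$ satisfies*

$$R_n\le C\mu_*\min\big(n,\sqrt{nV}+K\big).$$

*Conversely, for any form factors, any $n$ and any strategy, even one that knows them, some choice of means gives $R_n\ge\mu_*\min(n,\sqrt{nV}+K)/C$.*

**Proof** Let $\delta_i>x$. If $a_i\delta_i^2\le2$, then $\kappa_i\ge a_i\delta_i^2/8$ and $\ell_i\le\delta_i/x$, so $w_i\ell_i\le8/(a_ix)$. Otherwise $\kappa_i\ge1/3$ and

$$\ell_i\le\ln(a_i\delta_i^2)+\frac1{a_i\delta_ix}\le4\kappa_i+\frac1{a_i\delta_ix},$$

so $w_i\ell_i\le4+3/(a_ix)$. Hence $\Lambda(x)+H(x)\le C(K+V/x)$. The upper bound follows from (7) with $x=\sqrt{V/n}$ and from $R_n\le n\mu_*$.

For the converse, label the arms so that $a_1$ is largest, and let $z=\min(1,\sqrt{V/n})$. Give arm 1 the mean $e^z$ and the other arms the mean $1$. Since $\sum_{j\ge2}1/a_j\ge V/2$, some $i\ge2$ has $a_i\mathbb E[T_i(n)]\le2n/V$. Raising its mean to $e^{2z}$ costs a divergence $a_id(e^{-2z})\le2a_iz^2$. By (21) with $\varepsilon=z/2$, one of the two problems has $R_n/\mu_*\ge e^{-4}nz/16$.

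Finally, let $n'=\min(n,\lfloor K/2\rfloor)$. In the first problem, some arm remains unplayed during the first $n'$ rounds with probability at least $1/2$. Raising its mean to $2e^z$ leaves this probability unchanged and gives $R_n/\mu_*\ge n'/4$. ■

We now compare the coefficients of $\ln n$ in (8) and (2). From the definition of $g$ and the inequality $-\ln\rho\ge2(1-\rho)/(1+\rho)$,

$$2g(\rho)\le\frac{(1-\rho)^2}{(1+\rho)^2}\le d(\rho).$$

So $\kappa_i\ge2a_0g(\rho_i)$, and the coefficient of every arm improves by a factor of at least $2\alpha>4$. This factor tends to $4\alpha a_i/a_0$ as $\rho_i\to1$, and to infinity as $\rho_i\to0$. Table 1 places the result among related guarantees.

| Strategy | Rewards | Exact leading constant | Worst-case order |
|---|---|---|---|
| Γ-UCB (Geist, 2015) | Gamma, $a_0>0$ known | no | $\sqrt{Kn\ln n/a_0}$ |
| kl-UCB++ (Ménard and Garivier, 2017) | one-parameter family | as $n\to\infty$ | $\sqrt{Kn}$ |
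| Exp-KL-MS (Qin et al., 2025) | one-parameter family | as $n\to\infty$ | $\sqrt{Kn\ln K}$ |
| ADA-UCB (Lattimore, 2018) | unit-variance Gaussian | as $n\to\infty$ | $\sqrt{Kn}$ |
| Γ-RandUCB | Gamma, any $a_0\ge0$ | uniformly in $n$, $K$ and the arms | $\sqrt{n\sum_j1/a_j}$ |

Table 1: Comparison of guarantees (scale factors and additive $O(K)$ terms omitted).

## 5. Examples

The following examples evaluate the bounds. They are not simulations.

Take the exponential arms with means $\{1,2,3,4,5\}$ used by Geist (2015), with $a_0=1$. Then $\kappa_i=d(\rho_i)$. The coefficient of $\ln n$ in the regret of Γ-RandUCB is about $76$, whereas (2) gives about $296\,\alpha$ with $\alpha>2$.

Next, take one optimal arm and $K-1$ arms with relative gap $\delta\le1/2$ and information $\kappa$. Let all arms have form factor $a\le1/\delta$. Theorem 7 gives

$$R_n\sim\mu_*\frac{(K-1)\delta}\kappa\,\ln\frac{na\delta^2}K\qquad\text{whenever }\frac{na\delta^2}K\to\infty,$$

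however $K$, $a$ and $\delta$ vary with $n$. For fixed $a$ and $\delta$ and $K\approx n^{0.9}$, this is one tenth of the Burnetas–Katehakis expression $\mu_*(K-1)\delta\kappa^{-1}\ln n$.

## 6. Conclusion

A multiplicative index with one shared random confidence level needs no prior bound on the form factors. Its regret is $\mu_*\Lambda_n$ up to a log-log remainder, uniformly over all Gamma problems and horizons. No strategy with a comparable guarantee improves on it by more than a remainder of that order.

The universal constants are large, and we have not optimized them or the exponent $10$ in the law of $L_t$. We have not determined the best coefficient of the remainder. The proofs also use the exact Gamma structure, notably in Lemma 2, so they do not cover misspecified rewards.

## References

S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

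J. Berk, S. Gupta, S. Rana, and S. Venkatesh. Randomised Gaussian process upper confidence bound for Bayesian optimisation. *IJCAI*, 2020.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17(2), 1996.

O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 41(3), 2013.

W. Cowan, J. Honda, and M. N. Katehakis. Normal bandits of unknown means and variances. *Journal of Machine Learning Research*, 18, 2018.

M. Geist. A multiplicative UCB strategy for Gamma rewards. *European Workshop on Reinforcement Learning*, 2015.

W. Jouini and C. Moy. Channel selection with Rayleigh fading: a multi-armed bandit framework. *SPAWC*, 2012.

T. Lattimore. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 19(20), 2018.

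T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics*, 41(2), 1970.

T. Manole and A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Transactions on Information Theory*, 69(7), 2023.

P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.

H. Qin, K.-S. Jun, and C. Zhang. Achieving adaptivity and optimality for multi-armed bandits using Exponential-Kullback Leibler Maillard sampling. arXiv:2502.14379, 2025.

A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

S. Vaswani, A. Mehrabian, A. Durand, and B. Kveton. Old dog learns new tricks: randomized UCB for bandit problems. *AISTATS*, 2020.
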